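# Periodic optimal control of non-isothermal plug flow reactors at large activation energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study isoperimetric periodic control problems for two non-isothermal plug flow reactor models with Arrhenius kinetics. The first is an adiabatic fixed bed with an exothermic first-order reaction, controlled by the feed concentration. The second is a jacket-heated tube with an exothermic or thermoneutral reaction of any positive order, controlled by the feed concentration and the flow-rate. In the limit of large activation energy, both problems are solved in closed form for every prescribed period, over all measurable inputs with given bounds and means. In the nontrivial case, the minimal cost is determined by the fraction $p/q$ of smallest denominator in an explicit interval. It is attained by a bang-bang control with at most $q$ pulses, arranged as a Christoffel word. For a large dimensionless activation energy $1/\varepsilon$, the formula is accurate to $O(\varepsilon\ln(1/\varepsilon))$, except possibly for countably many values of the ignition threshold.

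**Novelty statement.** For these two models at large activation energy:

- the global minimum and an optimal control are given explicitly for every period;
- the minimum depends on the period through Farey fractions;
- any fixed bound on the number of pulses increases the cost by an arbitrarily large factor for suitable data.

## 1 Introduction

Forced periodic operation is a classical way of raising the conversion of a nonlinear reactor above its steady-state value [6, 14]. For stirred tanks with a prescribed mean feed, the maximum principle leads to bang-bang inputs [19].

For the isothermal plug flow reactor (PFR), periodic and steady feeds were compared in [9]. Yevgenieva, Zuyev, Benner and Seidel-Morgenstern [18] proved that, for reaction orders above one, every bang-bang feed with the prescribed mean is optimal. A single pulse per period is therefore enough. They also considered a controlled flow-rate, assuming that the period equals the residence time. They left the non-isothermal problem open, referring to the models in [16, 17]. Harmonic forcing of an adiabatic tube has been simulated in [5], but we know of no global optimality result for the non-isothermal isoperimetric problem.

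We solve this problem for two standard models in the regime of large activation energy, which is the usual setting of ignition theory [8]. The main results are as follows.

- Both limit problems reduce to one question about moving averages: how rarely can the average of a bounded periodic function over a window of fixed length exceed a given level? Lemmas 2.2 and 2.3 give the exact answer.
- This yields the minimal cost and an optimal control for every period, with error bounds for large finite activation energy (Theorems 2.1 and 3.1).
- Suppose that the steady state just fails to ignite, so that it converts nothing in the limit. Let $\rho$ be the ratio of the relevant transport time to the period. As the margin tends to zero, the minimal unconverted fraction tends to $1/q$ if $\rho=p/q$ in lowest terms, and to $0$ if $\rho$ is irrational. In the latter case the number of pulses needed tends to infinity.

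Christoffel words [2], and balanced sequences more generally, are known to optimize convex costs in queueing and in ergodic optimization [1, 10, 12]. Our limit cost is not convex, and the length of the word is itself an unknown. Related questions on moving averages occur for local majorities on cycles [7] and in boxcar deconvolution, where continued fractions also appear [13]. Our lower bound borrows the idea of circle maps with flat pieces [4], and the pulse count uses the ordering behind the three-distance theorem [15]. To our knowledge, the inequality of Lemma 2.2 is new.

Section 2 treats the fixed bed with a single input and contains the moving-average lemmas. Section 3 treats the heated tube with a controlled flow-rate. Section 4 gives an example, and Section 5 lists open questions.

## 2 Non-isothermal plug flow reactor model

Consider an exothermic first-order reaction "$A\to$ product" in an adiabatic fixed bed:

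$$
\frac{\partial C}{\partial t}+v\frac{\partial C}{\partial x}=-k(T)C,\qquad 
\Lambda\frac{\partial T}{\partial t}+v\frac{\partial T}{\partial x}=\gamma k(T)C,\qquad (x,t)\in[0,L]\times\mathbb R, \tag{2.1}
$$

$$
C(0,t)=c(t),\qquad T(0,t)=T_0>0. \tag{2.2}
$$

Here $C$ is the concentration of $A$, $T$ is the temperature, $v>0$ is the flow-rate, and $\gamma>0$ measures the heat of reaction. The constant $\Lambda>1$ accounts for the heat capacity of the packing. The rate constant is $k(T)=k_0e^{-T_a/T}$, and the feed concentration $c$ is the control.

Introduce the characteristic variables $\xi=t-x/v$ and $\eta=t-\Lambda x/v$, and put

$$
\Delta=\frac{(\Lambda-1)L}{v},\qquad \vartheta=\frac{T-T_0}{\gamma},\qquad \kappa(\vartheta)=\frac{k(T_0+\gamma\vartheta)}{\Lambda-1}.
$$

The reactor becomes the strip $0\le\xi-\eta\le\Delta$, and (2.1) becomes $\partial_\eta C=\partial_\xi\vartheta=\kappa(\vartheta)C$. By a solution we mean a bounded, nonnegative, measurable pair satisfying

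$$
C(\xi,\eta)=c(\xi)-\int_\eta^\xi(\kappa(\vartheta)C)(\xi,s)\,ds,\qquad 
\vartheta(\xi,\eta)=\int_\eta^\xi(\kappa(\vartheta)C)(s,\eta)\,ds. \tag{2.3}
$$

It exists and is unique by Lemma 2.5 below.

**Definition 2.1.** Let $\tau>0$ and $0<C_{min}<\overline C<C_{max}$. The class $\mathcal U_\tau$ consists of the measurable $\tau$-periodic functions $c:\mathbb R\to[C_{min},C_{max}]$ with mean $\overline C$.

**Problem 2.1.** Minimize over $c\in\mathcal U_\tau$ the mean outflow of unconverted reactant,

$$
J[c]=\frac v\tau\int_0^\tau C|_{x=L}\,dt .
$$

Define

$$
\varepsilon=\frac{T_0}{T_a},\qquad g=\frac{\gamma}{T_0},\qquad D=\frac{(\Lambda-1)\varepsilon}{g\,k(T_0)} .
$$

The limit of large activation energy is $\varepsilon\to0$, with $k_0$ scaled so that $D$ stays fixed, and with all other data fixed. We call $D$ the ignition dose. Lemma 2.6 shows that fluid entering at time $\xi$ is almost entirely converted if the dose fed during $[\xi-\Delta,\xi]$ is above $D$, and hardly at all if it is below $D$. The limit cost is therefore

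$$
I_D[c]=\frac v\tau\int_{\{\xi\in[0,\tau)\,:\;W(\xi)<D\}}c(\xi)\,d\xi,\qquad W(\xi)=\int_{\xi-\Delta}^{\xi}c(s)\,ds. \tag{2.4}
$$

To describe its minimizers, we recall three facts on Farey fractions [11, Ch. III]. Denominators are always positive.

- A nonempty open interval without integers contains a unique fraction $p/q$ of smallest denominator, and $q\ge2$.
- Its neighbors $p_-/q_-<p/q<p_+/q_+$ in the Farey sequence of order $q$ satisfy
$$
p=p_-+p_+,\qquad q=q_-+q_+,\qquad p_+q_--p_-q_+=1. \tag{2.5}
$$
- If $r's-rs'=1$, every fraction strictly between $r/s$ and $r'/s'$ has denominator at least $s+s'$.

**Definition 2.2.** *Window data* are numbers $m\in(0,1)$, $\lambda>0$ and $a\in\mathbb R$. Put

$$
\rho_-=\frac{a}{m\tau},\qquad \rho_+=\frac{\lambda-a}{(1-m)\tau}.
$$

We associate with these data two numbers $\ell_0,\ell_1$ and a function $u^*:\mathbb R\to[0,1]$.

(i) If $\rho_-\ge\rho_+$, that is, $a\ge m\lambda$, then $\ell_0=\ell_1=0$ and $u^*\equiv m$.

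(ii) If the interval $(\rho_-,\rho_+)$ contains an integer, then $\ell_0=\ell_1=1$ and $u^*\equiv m$.

(iii) Otherwise, let $p/q$ be the fraction of smallest denominator in $(\rho_-,\rho_+)$. Since $q_\pm<q$,

$$
\frac{p_-}{q_-}\le\rho_-<\frac pq<\rho_+\le\frac{p_+}{q_+}. \tag{2.6}
$$

We set

$$
\ell_0=q_-\rho_+-p_-,\qquad \ell_1=p_+-q_+\rho_-, \tag{2.7}
$$

and define the nonnegative durations

$$
\begin{aligned}
e_1&=m\tau(q_-\rho_--p_-), & e_0&=(1-m)\tau(p_+-q_+\rho_+),\\
d_1&=m\tau(p-q\rho_-), & d_0&=(1-m)\tau(q\rho_+-p).
\end{aligned}
$$

A *block of type* $\sigma\in\{0,1\}$ has three consecutive parts: the value $1$ for the time $e_1$, the value $0$ for the time $e_0$, and the value $\sigma$ for the time $d_\sigma$. The function $u^*$ is the concatenation of blocks whose types form the periodically repeated Christoffel word

$$
\sigma_j=\lfloor (j+1)q_-/q\rfloor-\lfloor jq_-/q\rfloor,\qquad j\in\mathbb Z. \tag{2.8}
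$$

The data are called *regular* if $\rho_-\ne\rho_+$ and, in case (iii), all inequalities in (2.6) are strict.

In case (iii), relations (2.5) and (2.6) imply

$$
0<\ell_0\le 1/q_+,\qquad 0<\ell_1\le 1/q_-. \tag{2.9}
$$

The *number of pulses* of a $\tau$-periodic function is the least $N\ge1$ with the following property: some interval of length $\tau$ splits into $2N$ consecutive intervals on which the function is, almost everywhere, alternately at least and at most its mean. If there is no such $N$, the number is infinite.

**Theorem 2.1.** *For $D>0$, apply Definition 2.2 to*

$$
m=\frac{C_{max}-\overline C}{C_{max}-C_{min}},\qquad \lambda=\Delta,\qquad a=\frac{C_{max}\Delta-D}{C_{max}-C_{min}},
$$

*and put*

$$
J^*(D)=v\big[(1-m)C_{max}\ell_0+mC_{min}\ell_1\big],\qquad c_D^*(t)=C_{max}-(C_{max}-C_{min})u^*(-t).
$$

1) *The control $c^*_D$ minimizes $I_D$ over $\mathcal U_\tau$, and the minimum equals $J^*(D)$.*

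2) *There are $K,\varepsilon_0>0$, independent of $\tau$, such that for $\varepsilon<\varepsilon_0$ and $\delta=K\varepsilon\ln(1/\varepsilon)$,*
$$
J^*(D-\delta)-\delta\le\inf_{\mathcal U_\tau}J\le J[c^*_{D+\delta}]\le J^*(D+\delta)+\delta .
$$
*For fixed $\tau$, the data are regular for all but countably many $D$. For regular data, both middle terms equal $J^*(D)+O(\delta)$ as $\varepsilon\to0$.*

3) *Let $D>\overline C\Delta$, and let $r/s<\Delta/\tau<r'/s'$ be fractions with $r's-rs'=1$. For all sufficiently small $\varepsilon$, every $c\in\mathcal U_\tau$ with fewer than $\min(s,s')$ pulses satisfies*
$$
J[c]\ge \frac{vC_{min}}{s+s'}-\delta .
$$

The proof rests on five lemmas. The first three concern moving averages only. Fix window data, and let $\mathcal W$ be the class of measurable $\tau$-periodic functions $u:\mathbb R\to[0,1]$ with mean $m$. For $u\in\mathcal W$, define

$$
B[u]=\Big\{t\in\mathbb R:\int_t^{t+\lambda}u>a\Big\},
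$$

$$
b_0[u]=\frac1{(1-m)\tau}\int_{B[u]\cap[0,\tau)}(1-u),\qquad b_1[u]=\frac1{m\tau}\int_{B[u]\cap[0,\tau)}u .
$$

The set $B[u]$ is open and $\tau$-periodic. We also use the functions

$$
X(t)=\frac1{(1-m)\tau}\int_0^t(1-u),\qquad Y(t)=\frac1{m\tau}\int_0^tu .
$$

Both are nondecreasing and gain $1$ over each period. In particular, $X-Y$ is bounded.

**Lemma 2.2.** *Every $u\in\mathcal W$ satisfies $b_0[u]\ge\ell_0$ and $b_1[u]\ge\ell_1$. In case (ii), $B[u]=\mathbb R$.*

*Proof.* Case (i) is trivial. Let $G=\mathbb R\setminus B[u]$. For $t\in G$,

$$
X(t+\lambda)-X(t)\ge\rho_+,\qquad Y(t+\lambda)-Y(t)\le\rho_- . \tag{2.10}
$$

Suppose that an integer $p$ lies in $(\rho_-,\rho_+)$. By monotonicity, the first inequality forces $\lambda>p\tau$ and the second forces $\lambda<p\tau$. Hence $G$ is empty, which settles case (ii).

Consider case (iii). If $G$ is empty, the claim follows from (2.9). Assume that $G$ is nonempty.

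*Step 1: an arithmetic inequality.* We claim that, for integers $r$ and $s\ge1$,

$$
r\ge s\rho_+\ \Rightarrow\ r-s\rho_-\ge\ell_1,\qquad\quad r\le s\rho_-\ \Rightarrow\ s\rho_+-r\ge\ell_0. \tag{2.11}
$$

By (2.5), we can write $(r,s)=i(p_+,q_+)+j(p_-,q_-)$ with integers $i,j$, and then $rq-sp=i-j$.

If $r\ge s\rho_+$, then $r/s>p/q$, so $j\le i-1$. Since $s>0$, it follows that $i\ge1$. The number $w=q_-\rho_--p_-$ satisfies $0\le w<\ell_1$ by (2.6). Therefore

$$
r-s\rho_-=i\ell_1-jw\ge i\ell_1-(i-1)w\ge\ell_1 .
$$

If $r\le s\rho_-$, we get $i\le j-1$ and $j\ge1$ in the same way. With $w'=p_+-q_+\rho_+\in[0,\ell_0)$, we obtain $s\rho_+-r=j\ell_0-iw'\ge\ell_0$.

*Step 2: the bound for $b_1$.* The set $G$ is closed and periodic. Take $t_0\in G$, and let $t_{j+1}$ be the smallest point of $G$ in $[t_j+\lambda,\infty)$. The interval $[t_j+\lambda,t_{j+1})$ is either empty or contained in the component of $B[u]$ with right endpoint $t_{j+1}$.

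Suppose that $t_{i+1},\dots,t_{i+s}$ are distinct modulo $\tau$. Then the corresponding components are distinct modulo $\tau$, so $Y$ gains at most $b_1[u]$ on these intervals altogether. By (2.10),

$$
X(t_{i+s})-X(t_i)\ge s\rho_+,\qquad Y(t_{i+s})-Y(t_i)\le s\rho_-+b_1[u]. \tag{2.12}
$$

Since $X-Y$ is bounded and $\rho_+>\rho_-$, this cannot hold for arbitrarily large $s$. Thus the sequence repeats modulo $\tau$.

Let $t_{i+s}=t_i+r\tau$ be the first repetition. Then (2.12) applies, and both left-hand sides equal $r$. So $r\ge s\rho_+$, and (2.11) gives $b_1[u]\ge r-s\rho_-\ge\ell_1$.

*Step 3: the bound for $b_0$.* Now let $t_{j+1}$ be the largest point of $G$ in $(-\infty,t_j+\lambda]$. The interval $(t_{j+1},t_j+\lambda]$ is either empty or contained in the component of $B[u]$ with left endpoint $t_{j+1}$. In place of (2.12) we get

$$
X(t_{i+s})-X(t_i)\ge s\rho_+-b_0[u],\qquad Y(t_{i+s})-Y(t_i)\le s\rho_- .
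$$

Again there is a first repetition $t_{i+s}=t_i+r\tau$. It gives $r\le s\rho_-$ and $b_0[u]\ge s\rho_+-r\ge\ell_0$. ∎

**Lemma 2.3.** *We have $u^*\in\mathcal W$, $b_0[u^*]=\ell_0$ and $b_1[u^*]=\ell_1$. In case (iii), $u^*$ has at most $q$ pulses, and $B[u^*]$ is a single arc modulo $\tau$, up to a null set.*

*Proof.* In case (i), $B[u^*]$ is empty, and in case (ii) it is $\mathbb R$. In case (iii), the increments of $(X,Y)$ over a block of type $1$ and over a block of type $0$ are, respectively,

$$
P_1=(p_+-q_+\rho_+,\;p_+-q_+\rho_-),\qquad P_0=(q_-\rho_+-p_-,\;q_-\rho_--p_-).
$$

By (2.5),

$$
q_-P_1+q_+P_0=(1,1),\qquad p_-P_1+p_+P_0=(\rho_+,\rho_-). \tag{2.13}
$$

The word (2.8) has period $q$ and contains $q_-$ ones per period. The first identity thus shows that $u^*$ has period $\tau$ and mean $m$. Each block contains at most one interval of zeros, so there are at most $q$ pulses.

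Let $t_j$ be the starting time of block $j$, and let $\nu_j=\sigma_j+\dots+\sigma_{j+p-1}$. Here $p\ge1$, because $(\rho_-,\rho_+)$ contains the positive number $\lambda/\tau=m\rho_-+(1-m)\rho_+$ but does not contain $0$. Since $pq_-=p_-q+1$,

$$
\nu_j=p_-+\lfloor (jq_-+1)/q\rfloor-\lfloor jq_-/q\rfloor=
\begin{cases}p_-+1,& j\equiv-p \pmod q,\\ p_-,&\text{otherwise.}\end{cases}
$$

Put $F(t)=\int_t^{t+\lambda}u^*$, and let $j\not\equiv-p$. The second identity in (2.13) gives $t_{j+p}=t_j+\lambda$ and $F(t_j)=a$. All blocks agree in their first two parts, so $F=a$ on the first two parts of block $j$.

Next, $\sigma_{j+p}-\sigma_j=\nu_{j+1}-\nu_j$. If also $j\not\equiv-p-1$, blocks $j$ and $j+p$ therefore have the same type, and $F=a$ on the whole of block $j$. The same relation gives $\sigma_{-p-1}=0$ and $\sigma_{-p}=1$.

Consequently, modulo $\tau$, the set $B[u^*]$ lies in the arc formed by the third part of block $-p-1$ and the whole of block $-p$. On this arc, $u^*=0$ for the time $d_0+e_0=(1-m)\tau\ell_0$, and $u^*=1$ for the time $e_1+d_1=m\tau\ell_1$. Hence $b_i[u^*]\le\ell_i$ for $i=0,1$. By Lemma 2.2 equality holds, so $B[u^*]$ has full measure in the arc. ∎

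**Lemma 2.4.** *Let $a<m\lambda$, and let $r/s<\lambda/\tau<r'/s'$ with $r's-rs'=1$. If $u\in\mathcal W$ has fewer than $\min(s,s')$ pulses, then $B[u]\cap[0,\tau)$ has measure at least $\tau/(s+s')$.*

*Proof.* Put $M=s+s'$ and suppose that the measure is less than $\tau/M$. Then there is a $t$ such that none of the points $t_j=t+j\lambda$, $0\le j<M$, lies in $B[u]$. The function $Z(t)=\int_0^t(u-m)$ is $\tau$-periodic. Since $a<m\lambda$, the values $Z(t_j)$ are strictly decreasing in $j$.

No fraction with denominator below $M$ lies in $(r/s,r'/s')$. As $\alpha$ moves in this interval, the points $j\alpha \bmod 1$, $0\le j<M$, therefore stay distinct and keep their cyclic order. At $\alpha=(r+r')/M$ they are equally spaced, with $s\alpha\equiv1/M$ and $s'\alpha\equiv-1/M$.

It follows that, for $j<\min(s,s')$, the two neighbors of $t_j$ modulo $\tau$ are $t_{j+s}$ and $t_{j+s'}$. At both of them, $Z$ is smaller than $Z(t_j)$. We obtain $\min(s,s')$ disjoint open arcs, each containing a point where $Z$ exceeds its values at the two ends.

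If $u$ has $N$ pulses, the circle splits into $2N$ arcs on which $Z$ is alternately nondecreasing and nonincreasing. Each of the open arcs above must contain one of the $N$ points where a nondecreasing arc ends. Thus $N\ge\min(s,s')$, a contradiction. ∎

We now return to the reactor. The next lemma reduces (2.3) to a scalar differential equation. Reductions of this kind are known for fixed beds with a deactivating catalyst [3]. Put $S(\vartheta)=\int_0^\vartheta dy/\kappa(y)$.

**Lemma 2.5.** *For each $c\in\mathcal U_\tau$, system (2.3) has a unique solution. It satisfies $0\le\vartheta\le C_{max}$ and*

$$
S(\vartheta(\xi,\eta))=\int_\eta^\xi\big(c(s)-\vartheta(\xi,s)\big)\,ds. \tag{2.14}
$$

*Moreover,*

$$
J[c]=\frac v\tau\int_0^\tau c(\xi)e^{-H(\xi)}d\xi,\qquad H(\xi)=\int_{\xi-\Delta}^\xi\kappa(\vartheta(\xi,\eta))\,d\eta. \tag{2.15}
$$

*Proof.* The first equation in (2.3) is equivalent to

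$$
C(\xi,\eta)=c(\xi)\exp\Big(-\int_\eta^\xi\kappa(\vartheta(\xi,s))\,ds\Big). \tag{2.16}
$$

The second equation and the chain rule give $S(\vartheta(\xi,\eta))=\int_\eta^\xi C(s,\eta)\,ds$. Inserting the first equation and changing the order of integration, we obtain (2.14).

For fixed $\xi$, relation (2.14) is the Cauchy problem

$$
-\partial_\eta\vartheta=\kappa(\vartheta)\big(c(\eta)-\vartheta\big),\qquad \eta\le\xi,\qquad \vartheta(\xi,\xi)=0 .
$$

Its solution is unique and stays in $[0,C_{max}]$. This proves uniqueness and the bound.

Conversely, define $\vartheta$ by this Cauchy problem and $C$ by (2.16), and put $Q=S(\vartheta)$. For $\xi'>\xi\ge\eta$, subtracting two instances of (2.14) gives

$$
Q(\xi',\eta)-Q(\xi,\eta)=Q(\xi',\xi)\exp\Big(-\int_\eta^\xi\tilde\kappa\,ds\Big),
$$

where $\tilde\kappa$ is the difference quotient of $S^{-1}$ between $Q(\xi,s)$ and $Q(\xi',s)$. We have $Q(\xi',\xi)=\int_\xi^{\xi'}c+O((\xi'-\xi)^2)$ and $(S^{-1})'(Q)=\kappa(\vartheta)$. Hence $Q$ is Lipschitz in $\xi$, and $\partial_\xi Q=C$ for almost every $\xi$. This gives the second equation in (2.3).

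Finally, the solution is $\tau$-periodic in $t$ by uniqueness, and (2.15) follows from (2.16). ∎

**Lemma 2.6.** *There are $K,\varepsilon_0>0$, independent of $\tau$, such that for $\varepsilon<\varepsilon_0$ and $\delta=K\varepsilon\ln(1/\varepsilon)$,*

$$
I_{D-\delta}[c]-\delta\le J[c]\le I_{D+\delta}[c]+\delta\qquad\text{for all }c\in\mathcal U_\tau .
$$

*Proof.* With $z=g\vartheta/(1+g\vartheta)$, the Arrhenius law gives

$$
\kappa(\vartheta)=\frac{\varepsilon}{gD}\,e^{z/\varepsilon},\qquad S(\vartheta)=\frac D\varepsilon\int_0^z\frac{e^{-\zeta/\varepsilon}}{(1-\zeta)^2}\,d\zeta .
$$

For $0\le\vartheta\le C_{max}$, the variable $z$ stays away from $1$, so $1\le(1-\zeta)^{-2}\le1+O(\zeta)$. Hence

$$
D-\frac{\varepsilon}{g\kappa(\vartheta)}=D(1-e^{-z/\varepsilon})\le S(\vartheta)\le D+O(\varepsilon). \tag{2.17}
$$

Put $\delta_1=12\Delta g^{-1}(1+gC_{max})\,\varepsilon\ln(1/\varepsilon)$.

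First let $W(\xi)\le D-\delta_1$. By (2.14), for $\xi-\Delta\le\eta\le\xi$,

$$
D-S(\vartheta(\xi,\eta))\ge D-\int_\eta^\xi c\ \ge\ \delta_1+C_{min}(\eta-\xi+\Delta).
$$

The lower bound in (2.17) gives $\kappa\le\varepsilon/(g(D-S))$, and therefore

$$
H(\xi)\le\frac{\varepsilon}{gC_{min}}\ln\Big(1+\frac{C_{min}\Delta}{\delta_1}\Big)=O\big(\varepsilon\ln(1/\varepsilon)\big).
$$

Now let $W(\xi)\ge D+\delta_1$. For small $\varepsilon$, relation (2.14) and the upper bound in (2.17) give

$$
\int_{\xi-\Delta}^\xi\vartheta(\xi,\eta)\,d\eta\ge\delta_1/2 .
$$

Thus $\vartheta\ge\delta_1/(4\Delta)$ on a set of $\eta$ of measure at least $\delta_1/(4C_{max})$. On this set $z\ge3\varepsilon\ln(1/\varepsilon)$, so $\kappa\ge\varepsilon^{-2}/(gD)$. For small $\varepsilon$ we get $H(\xi)\ge1/\varepsilon$, and hence $e^{-H(\xi)}\le\varepsilon$.

Inserting both estimates into (2.15) yields

$$
I_{D-\delta_1}[c]-O(\delta_1)\le J[c]\le I_{D+\delta_1}[c]+O(\varepsilon),
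$$

uniformly in $c$ and $\tau$. Since $I_D$ is nondecreasing in $D$, the lemma follows for large enough $K$. ∎

*Proof of Theorem 2.1.* The substitution $c(t)=C_{max}-(C_{max}-C_{min})u(-t)$ maps $\mathcal W$ onto $\mathcal U_\tau$ and preserves the number of pulses. We have $W(\xi)<D$ if and only if $-\xi\in B[u]$. Hence

$$
I_D[c]=v\big[(1-m)C_{max}b_0[u]+mC_{min}b_1[u]\big],
$$

and assertion 1) follows from Lemmas 2.2 and 2.3.

The inequalities in 2) follow from 1) and Lemma 2.6. The numbers $\rho_-$ and $\rho_+$ are affine in $D$, the first strictly decreasing and the second strictly increasing. For non-regular data, either they coincide or one of them is rational. This happens for countably many $D$ only. Near a regular $D$, neither the case in Definition 2.2 nor the fraction $p/q$ changes. So $J^*$ is affine there, which completes 2).

In 3), we have $D-\delta>\overline C\Delta$ for small $\varepsilon$. This is the condition $a<m\lambda$ for the threshold $D-\delta$. Lemma 2.4 gives $I_{D-\delta}[c]\ge vC_{min}/(s+s')$, and Lemma 2.6 finishes the proof. ∎

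**Remark 2.1.** For $D>\overline C\Delta$, the steady feed converts nothing in the limit, since $I_D[\overline C]=v\overline C$. In contrast,

$$
\lim_{D\downarrow\overline C\Delta}\frac{J^*(D)}{v\overline C}=
\begin{cases}1/q,&\Delta/\tau=p/q\text{ in lowest terms},\\ 0,&\Delta/\tau\text{ irrational}.\end{cases} \tag{2.18}
$$

Indeed, the interval $(\rho_-,\rho_+)$ contains $\Delta/\tau$ and shrinks to it. If this number is an integer, case (ii) applies. If it is another rational, it is eventually the fraction of smallest denominator, and (2.7) gives $\ell_0,\ell_1\to1/q$. If it is irrational, then $q\to\infty$ and $p_\pm/q_\pm\to\Delta/\tau$. Hence $q_\pm\to\infty$, and (2.9) applies.

**Remark 2.2.** No fixed number of pulses is sufficient, even up to a constant factor in the cost. Let $\Delta/\tau$ be irrational and let $N$ be given. Choose two consecutive convergents of $\Delta/\tau$ with denominators $s,s'>N$. By (2.18), there is a regular $D>\overline C\Delta$ for which $J^*(D)$ is an arbitrarily small fraction of $vC_{min}/(s+s')$. For small $\varepsilon>0$, assertions 2) and 3) then show that every control with at most $N$ pulses costs more than any prescribed multiple of $\inf J$.

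## 3 Non-isothermal plug flow reactor model with a controlled flow-rate

We now consider a tube without packing, heated by a jacket of constant temperature $T_J$ (cf. [17]):

$$
\frac{\partial C}{\partial t}+v(t)\frac{\partial C}{\partial x}=-k(T)C^n,\qquad
\frac{\partial T}{\partial t}+v(t)\frac{\partial T}{\partial x}=\gamma k(T)C^n+h(T_J-T). \tag{3.1}
$$

The boundary conditions are (2.2), and $n>0$, $\gamma\ge0$, $h>0$. We write the Arrhenius law as

$$
k(T)=k_*\exp\Big(\frac1\varepsilon\Big(1-\frac{T_*}{T}\Big)\Big),\qquad T_0<T_*<T_J,
$$

and let $\varepsilon\to0$ with $k_*>0$ and all other data fixed. Thus the feed enters below the ignition temperature $T_*$, and the jacket is above it. Without reaction, the fluid reaches $T_*$ after the time

$$
\lambda=\frac1h\ln\frac{T_J-T_0}{T_J-T_*}. \tag{3.2}
$$

**Definition 3.1.** Let $\tau>0$, $0<C_{min}<\overline C<C_{max}$ and $0<v_{min}<\overline v<v_{max}$. The class $\mathcal V_\tau$ consists of the measurable $\tau$-periodic pairs $(c,v)$ with values in $[C_{min},C_{max}]\times[v_{min},v_{max}]$ such that

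$$
\frac1\tau\int_0^\tau v\,dt=\overline v,\qquad \frac1\tau\int_0^\tau cv\,dt=\overline C\,\overline v .
$$

**Problem 3.1.** Minimize $J[c,v]=\frac1\tau\int_0^\tau C(L,t)v(t)\,dt$ over $\mathcal V_\tau$.

The condition $\int_0^\tau v\,dt=L$ used in [18] is not imposed here.

We solve (3.1) along characteristics. Fluid entering at time $t$ has the residence time $\theta(t)$ defined by $\int_t^{t+\theta(t)}v=L$. As a function of its age $s$, its state obeys

$$
C'=-k(T)C^n,\qquad T'=\gamma k(T)C^n+h(T_J-T),\qquad C(0)=c(t),\quad T(0)=T_0. \tag{3.3}
$$

For $n<1$, the concentration stays at zero once it reaches zero. Denote the concentration in (3.3) by $\Psi(c(t),s)$. The exit time $t'=t+\theta(t)$ is a bi-Lipschitz function of $t$, it commutes with the shift by $\tau$, and $v(t')\,dt'=v(t)\,dt$. Hence

$$
J[c,v]=\frac1\tau\int_0^\tau\Psi(c(t),\theta(t))\,v(t)\,dt. \tag{3.4}
$$

The limit cost counts the reactant that leaves before it ignites:

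$$
I_\lambda[c,v]=\frac1\tau\int_{\{t\in[0,\tau)\,:\;\theta(t)<\lambda\}}cv\,dt .
$$

**Definition 3.2.** For $\lambda>0$, apply Definition 2.2 with this $\lambda$ and

$$
m=\frac{\overline v-v_{min}}{v_{max}-v_{min}},\qquad a=\frac{L-v_{min}\lambda}{v_{max}-v_{min}} .
$$

Then

$$
\rho_-=\frac{L-v_{min}\lambda}{(\overline v-v_{min})\tau},\qquad \rho_+=\frac{v_{max}\lambda-L}{(v_{max}-\overline v)\tau}. \tag{3.5}
$$

Put

$$
v^*_\lambda=v_{min}+(v_{max}-v_{min})u^*,\qquad 
\beta(\lambda)=\frac{(1-m)v_{min}\ell_0+mv_{max}\ell_1}{\overline v}.
$$

Let $A^-$ be the arc modulo $\tau$ that starts at the left end of the arc $B[u^*]$ and satisfies

$$
\int_{A^-}v_\lambda^*\,dt=\frac{C_{max}-\overline C}{C_{max}-C_{min}}\,\overline v\tau .
$$

In cases (i) and (ii), its starting point is arbitrary. The feed $c_\lambda^*$ equals $C_{min}$ on $A^-$ and $C_{max}$ elsewhere. By construction, $(c^*_\lambda,v^*_\lambda)\in\mathcal V_\tau$.

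**Theorem 3.1.** *Put*

$$
J^*(\lambda)=\overline v\,\max\big\{C_{min}\beta(\lambda),\ \overline C-C_{max}(1-\beta(\lambda))\big\}.
$$

1) *For every $\lambda>0$, the pair $(c^*_\lambda,v^*_\lambda)$ minimizes $I_\lambda$ over $\mathcal V_\tau$, and the minimum equals $J^*(\lambda)$.*

2) *Let $\lambda$ be given by (3.2). There are $K,\varepsilon_0>0$, independent of $\tau$, such that for $\varepsilon<\varepsilon_0$ and $\delta=K\varepsilon\ln(1/\varepsilon)$,*
$$
J^*(\lambda-\delta)-\delta\le\inf_{\mathcal V_\tau}J\le J[c^*_{\lambda+\delta},v^*_{\lambda+\delta}]\le J^*(\lambda+\delta)+\delta .
$$
*For fixed $\tau$, the data are regular for all but countably many $\lambda$. For regular data, both middle terms equal $J^*(\lambda)+O(\delta)$ as $\varepsilon\to0$.*

3) *Suppose in addition that $\lambda>L/\overline v$, and let $r/s<\lambda/\tau<r'/s'$ be fractions with $r's-rs'=1$. For all sufficiently small $\varepsilon$, every $(c,v)\in\mathcal V_\tau$ whose flow-rate has fewer than $\min(s,s')$ pulses satisfies*
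$$
J[c,v]\ge\frac{C_{min}v_{min}}{s+s'}-\delta .
$$

We need two lemmas. The first is a sharp bound on the residence time distribution and does not involve the kinetics.

**Lemma 3.2.** *For every admissible flow-rate, the fraction of the throughput with residence time below $\lambda$ is at least $\beta(\lambda)$. Equality holds for $v^*_\lambda$.*

*Proof.* Write $v=v_{min}(1-u)+v_{max}u$ with $u\in\mathcal W$. We have $\theta(t)<\lambda$ if and only if $\int_t^{t+\lambda}v>L$, that is, $t\in B[u]$. The fraction in question is therefore

$$
\frac1{\overline v\tau}\int_{B[u]\cap[0,\tau)}v\,dt=\frac{(1-m)v_{min}b_0[u]+mv_{max}b_1[u]}{\overline v}.
$$

Now apply Lemmas 2.2 and 2.3. ∎

**Lemma 3.3.** *Let $\lambda$ be given by (3.2). There is $K_1>0$ such that, for small $\varepsilon$, $\delta_1=K_1\varepsilon\ln(1/\varepsilon)$ and all $c\in[C_{min},C_{max}]$,*

$$
\Psi(c,s)\ge c-\varepsilon\quad\text{if }s\le\lambda-\delta_1,\qquad\quad \Psi(c,s)\le\varepsilon\quad\text{if }s\ge\lambda+\delta_1 .
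$$

*Proof.* Let $T^0(s)=T_J-(T_J-T_0)e^{-hs}$, so that $T^0(\lambda)=T_*$. Variation of constants in (3.3) gives

$$
T^0(s)\le T(s)\le T^0(s)+\gamma\,(c-C(s)).
$$

Let $\omega>0$ be the minimum of $dT^0/ds$ on $[0,2\lambda]$, and put $K_1=4(n+2)T_*/\omega$.

Let $s\le\lambda-\delta_1$. As long as $c-C\le\varepsilon$, we have $T\le T_*-\omega\delta_1+\gamma\varepsilon\le T_*-\omega\delta_1/2$. Then

$$
k(T)\le k_*e^{-\omega\delta_1/(2\varepsilon T_*)}\le k_*\varepsilon^2 ,
$$

and so $c-C\le\lambda C_{max}^nk_*\varepsilon^2<\varepsilon$. By continuity, the bound $c-C\le\varepsilon$ holds on all of $[0,\lambda-\delta_1]$.

On $[\lambda+\delta_1/2,\lambda+\delta_1]$, we have $T\ge T_*+\omega\delta_1/2$. For small $\varepsilon$, this gives

$$
k(T)\ge k_*e^{\omega\delta_1/(4\varepsilon T_*)}=k_*\varepsilon^{-n-2}.
$$

The function $C$ is nonincreasing. If $C(\lambda+\delta_1)>\varepsilon$, it would decrease on this interval by at least $k_*\delta_1\varepsilon^{-2}/2$. For small $\varepsilon$ this exceeds $C_{max}$, which is impossible. ∎

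*Proof of Theorem 3.1.* Let $(c,v)\in\mathcal V_\tau$, and let $f$ be the fraction of the throughput with $\theta<\lambda$. Using $c\ge C_{min}$ on this part, and $c\le C_{max}$ on the rest, we get

$$
I_\lambda[c,v]\ge\overline v\,C_{min}f,\qquad I_\lambda[c,v]\ge\overline v\,\big(\overline C-C_{max}(1-f)\big).
$$

By Lemma 3.2, $f\ge\beta(\lambda)$, so $I_\lambda\ge J^*(\lambda)$.

For $(c^*_\lambda,v^*_\lambda)$, we have $f=\beta(\lambda)$. Up to a null set, one of $A^-$ and $B[u^*]$ contains the other. If $B[u^*]\subset A^-$, the first inequality is an equality. If $A^-\subset B[u^*]$, the second is. This proves 1).

By (3.4), Lemma 3.3 and the bound $0\le\Psi(c,s)\le c$,

$$
I_{\lambda-\delta_1}[c,v]-\varepsilon\overline v\le J[c,v]\le I_{\lambda+\delta_1}[c,v]+\varepsilon\overline v. \tag{3.6}
$$

Together with 1), this gives the inequalities in 2) with $K=K_1$. By (3.5), $\rho_-$ and $\rho_+$ are affine in $\lambda$ and strictly monotone in opposite directions. So only countably many $\lambda$ are non-regular. Near a regular $\lambda$, the function $\beta$ is affine and $J^*$ is Lipschitz. This completes 2).

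For 3), the assumptions remain true with $\lambda-\delta$ in place of $\lambda$ when $\varepsilon$ is small. The condition $\lambda>L/\overline v$ is equivalent to $a<m\lambda$. Lemma 2.4 thus gives $I_{\lambda-\delta}[c,v]\ge C_{min}v_{min}/(s+s')$, and (3.6) finishes the proof. ∎

**Remark 3.1.** As $\lambda\downarrow L/\overline v$, the interval (3.5) shrinks to $L/(\overline v\tau)$. By the argument of Remark 2.1, $\beta(\lambda)$ tends to $1/q$ if this number is $p/q$ in lowest terms, and to $0$ if it is irrational. Here $\beta$ is the unconverted fraction of the throughput. Since $J^*\le\overline vC_{max}\beta$, the conclusion of Remark 2.2 also holds for the pulses of the flow-rate.

## 4 Case study

### 4.1 Comparison of control strategies

We evaluate the limit cost $I_\lambda$ of Section 3. The length, the reference values and the bounds are those of [18]:

$$
L=1\ \mathrm m,\qquad (v_{min},\overline v,v_{max})=(0.005,\,0.01,\,0.015)\ \mathrm{m\,s^{-1}},
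$$

$$
(C_{min},\overline C,C_{max})=(0.5,\,1,\,1.5)\ \mathrm{mol\,m^{-3}}.
$$

The mean residence time is $100$ s. We take $\lambda=105$ s, so that the steady state does not ignite. Then $\rho_-=95/\tau$, $\rho_+=115/\tau$ and $\beta=(\ell_0+3\ell_1)/4$.

For $\tau=250$ s, the interval is $(0.38,\,0.46)$. Its fraction of smallest denominator is $2/5$, with neighbors $1/3$ and $1/2$. Thus $\ell_0=0.38$, $\ell_1=0.24$, and the word (2.8) is $01011$. The optimal flow-rate $v^*_\lambda$ has five pulses. Its successive durations at $(v_{max},v_{min})$, in seconds, are

$$
(30,\,47.5),\quad(17.5,\,10),\quad(30,\,47.5),\quad(17.5,\,10),\quad(30,\,10).
$$

For comparison, take a single pulse with $125$ s at each bound. The fluid that leaves too early then enters during $77.5$ s of the fast phase and $57.5$ s of the slow phase. In the table, each flow-rate is combined with the best feed for it.

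| Flow-rate | Fraction with $\theta<\lambda$ | $I_\lambda$, $\mathrm{mol\,m^{-2}s^{-1}}$ | Conversion |
|---|---|---|---|
| constant | 1 | $10^{-2}$ | 0 % |
| single bang-bang pulse | 0.58 | $3.7\cdot10^{-3}$ | 63 % |
| optimal | 0.275 | $1.375\cdot10^{-3}$ | 86.25 % |

### 4.2 The role of the period, amplitude and phase

The minimal lost fraction $\beta$ is not monotone in the **period**:

| $\tau$, s | 100 | 150 | 180 | 200 | 250 | 300 |
|---|---|---|---|---|---|---|
| $p/q$ | 1 | 2/3 | 3/5 | 1/2 | 2/5 | 1/3 |
| $\beta$ | 1 | 0.408 | 0.382 | 0.538 | 0.275 | 0.371 |

For long periods, $p=1$ and $q_+=\lfloor1/\rho_+\rfloor$, which gives $\beta\to3/23\approx0.130$ as $\tau\to\infty$.

The flow-rate **amplitude** sets the width of the interval. For the bounds $\overline v(1\pm b)$, formula (3.5) gives $\rho_\pm=(105\pm5/b)/\tau$. If $b<1/21$, the interval contains $0$ and nothing is converted. A larger amplitude narrows the interval, so the denominator $q$ can only grow.

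The optimal **phase** of the feed is given by Definition 3.2. Lean feed is supplied first to the single arc on which the entering fluid leaves too early. Thus one feed pulse suffices, however many pulses the flow-rate has.

## 5 Conclusion and future work

For two non-isothermal PFR models in the limit of large activation energy, we have found the global minimum of the isoperimetric periodic control problem for every period, together with explicit optimal controls and error bounds. Unlike the isothermal feed problem of [18], these problems depend on the period and on the arrangement of the switchings, and they can require arbitrarily many pulses.

The results do not give exact minimizers at a fixed activation energy, and the estimates for $\varepsilon>0$ resolve the ignition threshold only up to $\delta$. The structure of optimal controls at moderate activation energies remains open. A second open case is the fixed bed with wall cooling, where one expects a weighted average in place of the moving average in (2.4).
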